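\documentclass[pra,10pt,aps,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}

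\begin{document}

\title{Circuit Knitting Overhead and Exact Entanglement Cost:\\
A Short Proof from a Single Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circuit knitting replaces a nonlocal quantum channel by a signed mixture of
operations that need no entanglement, at the price of additional samples. Jing,
Zhu, and Wang showed that the regularized sampling overhead of a
finite-dimensional bipartite channel is at least the exponential of its exact
entanglement cost, both under positive-partial-transpose (PPT) channels and under
separability-preserving superchannels. We prove both bounds in a few lines. One
explicit channel turns a quasiprobability decomposition of weight $\gamma$ into an
exact simulation that consumes a maximally entangled state of Schmidt rank
$\lceil\gamma\rceil$. The same operator inequality shows that it is free in either
setting. The proof uses no semidefinite program, no twirling, and no earlier
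result on entanglement cost. We also show by explicit examples that two stronger
formulations in the original paper are false: the PPT cost cannot be replaced by
the single-copy max-logarithmic negativity, and in the separable case the
simulator cannot be required to be a non-entangling channel.
\end{abstract}

\maketitle

\section{Introduction}

Distributed quantum computing runs a large circuit on several small processors.
Gates that act across two processors are the main obstacle, and there are two
standard ways to handle them. The processors can consume shared entanglement and
implement the gate physically. They can also \emph{knit} the circuit, that is, run
randomly chosen local circuits and recover expectation values by classical
post-processing~\cite{BSS,Peng,MF,PS}.

The price of knitting is a sampling overhead, set by the weight of a
quasiprobability decomposition (QPD) of the gate. Piveteau and Sutter related this
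overhead to the robustness of entanglement and showed that cutting many gates
together can be cheaper than cutting them one at a time~\cite{PS}. The quantity of
interest is therefore the regularized overhead per gate.

The price of a physical implementation is the entanglement cost. Its zero-error
version is hard to analyze under local operations and classical communication
(LOCC), so it is usually studied under larger classes of operations. Two such
classes are PPT channels~\cite{APE,WW,Bauml,GS} and operations that preserve
separability~\cite{BD,KLLP,KL}.

Jing, Zhu, and Wang~\cite{JZW} connected the two prices by bounding the regularized
overhead from below by the exponential of the exact cost. They treat the two
classes separately. Their PPT argument passes through a semidefinite program, the
max-logarithmic negativity $LN_{\max}$, and a theorem that bounds the cost by this
program~\cite{GS}. Their separable argument rests on a one-shot theorem of Kim,
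Lee, Lami, and Plenio~\cite{KLLP}. Piveteau's thesis later characterized
regularized overheads through entanglement costs under free
superchannels~\cite[Secs.~5.1.3.3 and 5.1.4.7]{Thesis}.

\subsection{Summary of results}

We give one short proof of the main result of Ref.~\cite{JZW}, displayed there as
Eq.~(1). For every finite-dimensional bipartite channel $\cN$,
\begin{equation}\label{eq:main}
  \gamma^\infty_{\LOCC}(\cN)\ \ge\ \gamma^\infty_{\cF}(\cN)\ \ge\
  2^{E^{\cF}_{C,0}(\cN)},\qquad \cF\in\{\PPT,\SEP\}.
\end{equation}
Here $\gamma^\infty$ is the regularized overhead, $E^{\PPT}_{C,0}$ is the exact
parallel cost under PPT channels, and $E^{\SEP}_{C,0}$ is the exact parallel cost
under separability-preserving superchannels. The proof also gives the one-shot
bounds. It consists of writing down a simulator and noting that the swap operator
has eigenvalues $\pm1$.

Two statements in the arXiv text of Ref.~\cite{JZW} go beyond Eq.~\eqref{eq:main}.
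We do not prove them, because they are false. First, Theorem~1 of that paper has
$LN_{\max}(\cN)$ in the exponent of the PPT bound. This holds precisely when
$LN_{\max}$ is additive on tensor powers of $\cN$, and it fails for a two-qutrit
state (Proposition~\ref{prop:LN}). Second, the paper derives its separable bound
from the superchannel theorem of Ref.~\cite{KLLP}, but its Definition~1 and
Appendix~D ask that the simulator itself be a non-entangling channel. Under that
requirement the bound fails (Proposition~\ref{prop:NE}). The proof of
Eq.~\eqref{eq:main} is independent of both propositions.

Section~\ref{sec:prelim} defines the two kinds of simulation.
Section~\ref{sec:main} proves Eq.~\eqref{eq:main} and compares the proof with
earlier ones. Section~\ref{sec:limits} gives consequences and the two
counterexamples, which are verified in the appendices. Section~\ref{sec:end}
concludes.

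\section{Preliminaries}\label{sec:prelim}

All systems are finite-dimensional, and logarithms are to base two. A superscript
$\Gamma$ denotes the transpose on all of Bob's systems. For a map $\cM$ from $AB$
to $A'B'$ we put $\cM^\Gamma(X)=\cM(X^\Gamma)^\Gamma$. A channel $\cM$ is
\emph{PPT} if $\cM^\Gamma$ is completely positive. It is \emph{separable} (SEP) if
it is a sum of tensor products of local completely positive maps. The classes
$\LOCC\subseteq\SEP\subseteq\PPT$ are convex and closed under tensor products.

We write $\Phi_k=\frac1k\sum_{i,j=1}^k\ketbra{ii}{jj}$ for the maximally entangled
state of Schmidt rank $k$ on $\bar A\bar B$. Its partial transpose is $F/k$, where
$F=\sum_{i,j}\ketbra{ij}{ji}$ is the swap operator.

\subsection{Two ways to simulate a bipartite channel}

\paragraph{Simulation by sampling.}
A QPD of a channel $\cN_{AB\to A'B'}$ over a class $\cF$ is an identity
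$\cN=\sum_j\alpha_j\cM_j$ with $\alpha_j\in\mathbb R$ and $\cM_j\in\cF$. Its weight
is $\gamma=\sum_j|\alpha_j|$, and the associated Monte Carlo estimator uses a
number of samples proportional to $\gamma^2$. Trace preservation gives
$\sum_j\alpha_j=1$, so $\gamma\ge1$. Grouping the terms by sign brings any QPD to
the form
\begin{equation}\label{eq:qpd}
  \cN=\frac{1+\gamma}{2}\,\cM_+ +\frac{1-\gamma}{2}\,\cM_-,
  \qquad \cM_\pm\in\cF .
\end{equation}
The overhead $\gamma_{\cF}(\cN)$ is the infimum of the weights. It is
submultiplicative, because QPDs can be tensored. By Fekete's lemma, the regularized
overhead is
\begin{equation}\label{eq:reg}
  \gamma^\infty_{\cF}(\cN):=\lim_{n\to\infty}\gamma_{\cF}(\cN^{\ox n})^{1/n}
  =\inf_n\gamma_{\cF}(\cN^{\ox n})^{1/n}.
\end{equation}

\paragraph{Simulation with entanglement.}
Now Alice and Bob hold $\Phi_k$ and must reproduce $\cN$ without error.

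\begin{definition}\label{def:cost}
A \emph{simulator of rank $k$} for $\cN$ is a channel $\Lambda$ from
$AB\bar A\bar B$ to $A'B'$ with $\Lambda(\,\cdot\ox\Phi_k)=\cN$. It is
\emph{PPT-free} if it is a PPT channel across $A\bar A:B\bar B$. It is
\emph{SEP-free} if $\Lambda(\,\cdot\ox\sigma)$ is a separable channel for every
separable state $\sigma_{\bar A\bar B}$. For $\cF\in\{\PPT,\SEP\}$, the one-shot
exact cost $E^{(1)}_{\cF,C,0}(\cN)$ is the least $\log k$ for which an $\cF$-free
simulator of rank $k$ exists. The exact parallel cost is
\begin{equation}
  E^{\cF}_{C,0}(\cN):=\limsup_{n\to\infty}\frac1n E^{(1)}_{\cF,C,0}(\cN^{\ox n}).
\end{equation}
\end{definition}

SEP-freeness says that $\sigma\mapsto\Lambda(\,\cdot\ox\sigma)$ is a
separability-preserving superchannel in the sense of Ref.~\cite{KLLP}. That
reference uses a swap gate in place of $\Phi_k$ as the resource.
Remark~\ref{rem:swap} covers this convention too.

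\section{Exact entanglement cost bounds the sampling cost}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cN$ be a bipartite channel and $\cF\in\{\PPT,\SEP\}$, with costs as in
Definition~\ref{def:cost}. Then
\begin{equation}
  \gamma_{\cF}(\cN)\ge 2^{E^{(1)}_{\cF,C,0}(\cN)}-1
  \qquad\text{and}\qquad
  \gamma^\infty_{\LOCC}(\cN)\ge\gamma^\infty_{\cF}(\cN)\ge 2^{E^{\cF}_{C,0}(\cN)} .
\end{equation}
\end{theorem}

\subsection{One simulator for PPT and SEP}

The idea is to write the two coefficients in Eq.~\eqref{eq:qpd} as expectation
values in the state $\Phi_k$. The negative coefficient then comes from the
entanglement of $\Phi_k$, and it disappears on PPT states.

\begin{lemma}\label{lem:sim}
Given a QPD~\eqref{eq:qpd} over $\cF\in\{\PPT,\SEP\}$ and an integer $k\ge\gamma$,
define a linear map by
\begin{equation}\label{eq:sim}
  \Lambda(X_{AB}\ox Y_{\bar A\bar B})=\sum_\pm \cM_\pm(X)\,\tr[Q_\pm Y],
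  \qquad Q_\pm=\frac{I\pm\gamma\Phi_k}{2}.
\end{equation}
Then $\Lambda$ is an $\cF$-free simulator of rank $k$ for $\cN$.
\end{lemma}

\begin{proof}
Since $Q_\pm=\frac{1\pm\gamma}{2}\Phi_k+\frac12(I-\Phi_k)$,
\begin{equation}\label{eq:physical}
  \Lambda(X\ox Y)=\cN(X)\,\tr[\Phi_kY]
  +\frac{\cM_+(X)+\cM_-(X)}{2}\,\tr[(I-\Phi_k)Y].
\end{equation}
So $\Lambda$ measures $\{\Phi_k,I-\Phi_k\}$ and applies a channel that depends on
the outcome. Hence it is a channel, and $\Lambda(\,\cdot\ox\Phi_k)=\cN$. Next,
$k\ge\gamma$ gives
\begin{equation}\label{eq:key}
  Q_\pm^\Gamma=\frac12\Big(I\pm\frac{\gamma}{k}F\Big)\ge0 .
\end{equation}
If $\cM_\pm$ are PPT, then
$\Lambda^\Gamma=\sum_\pm\cM_\pm^\Gamma\ox\tr[Q_\pm^\Gamma\,\cdot\,]$ is therefore
completely positive. If $\cM_\pm$ and $\sigma$ are separable, then the numbers
$\tr[Q_\pm\sigma]=\tr[Q_\pm^\Gamma\sigma^\Gamma]$ are nonnegative and sum to one,
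so $\Lambda(\,\cdot\ox\sigma)$ is a mixture of $\cM_\pm$ and is separable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is a QPD of weight below $k=\lfloor\gamma_{\cF}(\cN)\rfloor+1$, so
Lemma~\ref{lem:sim} gives
$2^{E^{(1)}_{\cF,C,0}(\cN)}\le\gamma_{\cF}(\cN)+1\le2\gamma_{\cF}(\cN)$. Apply this
to $\cN^{\ox n}$, take $n$th roots, and let $n\to\infty$. The inequality
$\gamma^\infty_{\LOCC}\ge\gamma^\infty_{\cF}$ follows from $\LOCC\subseteq\cF$.
\end{proof}

\subsection{Comparison with earlier proofs}

The scheme in Eq.~\eqref{eq:physical} is standard: test for $\Phi_k$, apply $\cN$
if the test passes, and apply a fallback channel otherwise. The identity
$\Phi_k^\Gamma=F/k$ is also a standard tool~\cite{APE,WW}. The simplification comes
from the choice of fallback and from the form~\eqref{eq:sim}.

In the separable theory the usual fallback is $\cM_-$~\cite{BD,KLLP,KL}; see
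Ref.~\cite{RT} for general resources. One bounds the overlap of separable states
with $\Phi_k$ and rewrites the output as a mixture of free channels. That argument
is short, but it does not give the PPT bound, because its simulator need not be a
PPT channel for any $k$. For example, take $\Phi_2=2\sigma_+-\sigma_-$ with
$\sigma_-=\frac12(\proj{01}+\proj{10})$ and $\sigma_+=\frac12(\Phi_2+\sigma_-)$,
both separable. With fallback $\sigma_-$, the map $\Lambda^\Gamma$ sends an
antisymmetric state to $(1+\frac1k)\sigma_--\frac1k\Phi_2^\Gamma$, whose
expectation in $\ket{00}$ is $-\frac1{2k}$.

In the PPT theory the fallback is instead a solution of a semidefinite feasibility
problem, and the least feasible $k$ is compared with
$LN_{\max}$~\cite{APE,WW,GS}. Reference~\cite{JZW} then compares $LN_{\max}$ with
$\gamma_{\PPT}$, using a feasible point proportional to the sum of the Choi
operators of $\cM_\pm$.

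Lemma~\ref{lem:sim} uses that sum directly as the fallback. This removes the
feasibility problem, the quantity $LN_{\max}$, and both comparisons. It also
removes the need for a second simulator in the separable case. The gain over
Ref.~\cite{KLLP} in that case alone is small. The main gain is that the whole
theorem now follows from the single line~\eqref{eq:key}.

\subsection{Other conventions}

\begin{remark}[Ebits and swap gates]\label{rem:swap}
Any $k\ge\gamma$ is allowed, so we may take $k=K^2\le4\gamma$ with $K$ a power of
two. The resource is then a whole number of ebits. It can also be supplied by a
swap of two $K$-dimensional systems, which Ref.~\cite{KLLP} charges $\log K^2$. To
see this, let each party prepare a local maximally entangled pair and feed one half
into the resource channel. The swap produces $\Phi_{K^2}$, up to a local
relabeling, whereas a separable channel produces a separable state. Following this
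step by $\Lambda$ gives a separability-preserving superchannel. The factor $4$
vanishes on regularization, so Eq.~\eqref{eq:main} holds in these conventions.
\end{remark}

\begin{remark}[Intermediate measurements]
Knitting protocols may also weight the outcomes of intermediate
measurements~\cite{MF,PS}. Such a protocol has the form $\cN=\sum_jw_j\cE_j$ with
real weights $|w_j|\le\gamma$, where the $\cE_j$ are separable (or PPT) completely
positive maps that sum to a channel. Take $k\ge\gamma+1$ and
$Q_j=I+(w_j-1)\Phi_k$. Then $\sum_j\cE_j\ox\tr[Q_j\,\cdot\,]$ has the
form~\eqref{eq:physical} with fallback $\sum_j\cE_j$, and $Q_j^\Gamma\ge0$. It is
free for the same reasons as before, so the regularized bound holds for these
protocols too.
\end{remark}

\section{Consequences and limits of the bound}\label{sec:limits}

\subsection{Tightness and multiple instances}

We use the following result of Vidal and Tarrach~\cite{VT}. If
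$\ket\psi=\sum_is_i\ket{ii}$ is a unit vector with $s_i\ge0$, there are separable
states $\sigma_\pm$ such that
\begin{equation}\label{eq:VT}
  \proj\psi=t\,\sigma_+-(t-1)\,\sigma_-,\qquad t=\Big(\sum_is_i\Big)^2 .
\end{equation}

\begin{corollary}\label{cor:tight}
For $\cF\in\{\PPT,\SEP\}$ we have
$\gamma^\infty_{\cF}(\cN)=2^{E^{\cF}_{C,0}(\cN)}$, and
$\gamma_{\LOCC}(\cN^{\ox n})\ge2^{nE^{\cF}_{C,0}(\cN)}$ for every $n\ge1$.
\end{corollary}

\begin{proof}
Insert Eq.~\eqref{eq:VT} for $\Phi_k$, where $t=k$, into an $\cF$-free simulator.
The channels $\Lambda(\,\cdot\ox\sigma_\pm)$ lie in $\cF$, so we obtain a QPD of
weight $2k-1$. Applying this to $\cN^{\ox n}$ gives
$\gamma^\infty_{\cF}(\cN)\le2^{E^{\cF}_{C,0}(\cN)}$. Both claims now follow from
Theorem~\ref{thm:main} and Eq.~\eqref{eq:reg}.
\end{proof}

This converse is the usual monotonicity argument for the robustness~\cite{KLLP}. We
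claim no priority for the equality. It is closely related to the characterization
in Ref.~\cite{Thesis}, whose proofs we have not compared with ours in detail.

If distinct channels $\cN_1,\dots,\cN_n$ are cut one at a time, their weights
multiply. The one-shot part of Theorem~\ref{thm:main} then bounds the total weight
below by $\prod_j\big(2^{E^{(1)}_{\cF,C,0}(\cN_j)}-1\big)$, as stated in
Ref.~\cite{JZW}.

\subsection{The max-logarithmic negativity must be regularized}

Let $J$ be the unnormalized Choi operator of $\cN$, and write
$P_{AB}=\tr_{A'B'}P$. The max-logarithmic negativity is defined by~\cite{GS}
\begin{equation}\label{eq:LN}
  2^{LN_{\max}(\cN)}=\min\Big\{\max\big(\|P_{AB}\|_\infty,\|P_{AB}^\Gamma\|_\infty\big)
  :\ P\ge0,\ -P^\Gamma\le J^\Gamma\le P^\Gamma\Big\}.
\end{equation}
Theorem~1 of Ref.~\cite{JZW} asserts that
$\gamma^\infty_{\PPT}(\cN)\ge2^{LN_{\max}(\cN)}$. Its proof invokes superadditivity
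of $LN_{\max}$. As the authors note elsewhere in their paper, additivity fails; it
was disproved by Lami, Mele, and Regula~\cite{LMR}. The step cannot be repaired.

\begin{proposition}\label{prop:LN}
For every bipartite channel,
\begin{equation}\label{eq:LNreg}
  \log\gamma^\infty_{\PPT}(\cN)=\lim_{n\to\infty}\frac1nLN_{\max}(\cN^{\ox n})
  \le LN_{\max}(\cN),
\end{equation}
with equality if and only if $LN_{\max}(\cN^{\ox n})=n\,LN_{\max}(\cN)$ for all
$n$. There is a two-qutrit state $\pi$, regarded as a channel with trivial input,
for which
\begin{equation}
  \gamma^\infty_{\PPT}(\pi)\le\frac{7+2\sqrt2}{7}<\frac{10}{7}\le2^{LN_{\max}(\pi)} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:LN}. A valid single-copy lower bound is
$\gamma^\infty_{\PPT}(\cN)\ge\|\cN^\Gamma\|_\diamond$. It follows from
Eq.~\eqref{eq:qpd}, since the maps $\cM_\pm^\Gamma$ are channels and the diamond
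norm is multiplicative. The max-Rains bound of Ref.~\cite{JZW} is a separate
statement and is not affected by our examples.

\subsection{The simulator cannot be required to be non-entangling}

A channel is \emph{non-entangling} if it maps separable states to separable states.
One might try to strengthen the separable bound by requiring $\Lambda$ to be
non-entangling across $A\bar A:B\bar B$. Kim and Lee gave lower bounds on the
resulting cost, and obtained an exact formula after relaxing the
requirement~\cite{KL}. The next result shows that some relaxation is necessary.

\begin{proposition}\label{prop:NE}
Let $A$ and $B$ have dimension $8$. Let $\cN(\rho_{AB})=\rho_{AB}\ox\proj\psi_{CD}$,
where $A'=AC$, $B'=BD$, and $\ket\psi=\frac{\sqrt3}{2}\ket{00}+\frac12\ket{11}$.
Then
\begin{equation}
  \gamma^\infty_{\LOCC}(\cN)\le1+\frac{\sqrt3}{2}<2,
\end{equation}
but for every $n$, every non-entangling simulator of $\cN^{\ox n}$ has rank at
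least $2^n$.
\end{proposition}

The proof is in Appendix~\ref{app:NE}. Separable and LOCC channels are
non-entangling, so the example also rules out the bound for exact simulators from
those classes.

The obstruction is entanglement swapping. If $A$ is entangled with $\bar A$ and $B$
with $\bar B$, the test for $\Phi_k$ can entangle $A$ with $B$. The argument in
Appendix~D of Ref.~\cite{JZW} misses this effect because it writes the simulator in
terms of the two marginals on $AB$ and $\bar A\bar B$. That expression agrees with
the linear map on product inputs, but not in general.

\section{Concluding remarks}\label{sec:end}

A QPD of weight $\gamma$ already contains an exact simulation protocol that uses
$\log\lceil\gamma\rceil$ ebits, provided that PPT channels or
separability-preserving superchannels are free. Equation~\eqref{eq:sim} gives this
protocol, and Eq.~\eqref{eq:key} verifies it in both settings. The resulting bound
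is tight for PPT and separable decompositions, and the two stronger formulations
discussed above are false.

For states, Corollary~\ref{cor:tight} makes the regularized PPT overhead
efficiently computable through known results on the exact PPT
cost~\cite{LMR,MSL}. Our argument does not provide such an algorithm for general
bipartite channels. It also leaves untouched the question raised in
Ref.~\cite{JZW} of whether the LOCC overhead is bounded below by the exponential of
the vanishing-error LOCC cost.

\begin{thebibliography}{99}

\bibitem{BSS} S.~Bravyi, G.~Smith, and J.~A.~Smolin, Trading classical and quantum
computational resources, Phys. Rev. X \textbf{6}, 021043 (2016).

\bibitem{Peng} T.~Peng, A.~W.~Harrow, M.~Ozols, and X.~Wu, Simulating large quantum
circuits on a small quantum computer, Phys. Rev. Lett. \textbf{125}, 150504 (2020).

\bibitem{MF} K.~Mitarai and K.~Fujii, Overhead for simulating a non-local channel
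with local channels by quasiprobability sampling, Quantum \textbf{5}, 388 (2021).

\bibitem{PS} C.~Piveteau and D.~Sutter, Circuit knitting with classical
communication, IEEE Trans. Inf. Theory \textbf{70}, 2734 (2024).

\bibitem{APE} K.~Audenaert, M.~B.~Plenio, and J.~Eisert, Entanglement cost under
positive-partial-transpose-preserving operations, Phys. Rev. Lett. \textbf{90},
027901 (2003).

\bibitem{WW} X.~Wang and M.~M.~Wilde, Exact entanglement cost of quantum states and
channels under positive-partial-transpose-preserving operations, Phys. Rev. A
\textbf{107}, 012429 (2023).

\bibitem{Bauml} S.~B\"auml, S.~Das, X.~Wang, and M.~M.~Wilde, Resource theory of
entanglement for bipartite quantum channels, arXiv:1907.04181.

\bibitem{GS} G.~Gour and C.~M.~Scandolo, Entanglement of a bipartite channel, Phys.
Rev. A \textbf{103}, 062422 (2021).

\bibitem{BD} F.~G.~S.~L.~Brand\~ao and N.~Datta, One-shot rates for entanglement
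manipulation under non-entangling maps, IEEE Trans. Inf. Theory \textbf{57}, 1754
(2011).

\bibitem{KLLP} H.-J.~Kim, S.~Lee, L.~Lami, and M.~B.~Plenio, One-shot manipulation
of entanglement for quantum channels, arXiv:2012.02631.

\bibitem{KL} H.-J.~Kim and S.~Lee, One-shot static entanglement cost of bipartite
quantum channels, arXiv:2103.10014.

\bibitem{JZW} M.~Jing, C.~Zhu, and X.~Wang, Circuit knitting faces exponential
sampling overhead scaling bounded by entanglement cost, arXiv:2404.03619.

\bibitem{Thesis} C.~Piveteau, \emph{Simulating quantum circuits with restricted
quantum computers}, doctoral thesis, ETH Zurich (2025), arXiv:2503.21773.

\bibitem{RT} B.~Regula and R.~Takagi, One-shot manipulation of dynamical quantum
resources, arXiv:2012.02215.

\bibitem{VT} G.~Vidal and R.~Tarrach, Robustness of entanglement, Phys. Rev. A
\textbf{59}, 141 (1999).

\bibitem{LMR} L.~Lami, F.~A.~Mele, and B.~Regula, Computable entanglement cost
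under positive partial transpose operations, Phys. Rev. Lett. \textbf{134}, 090202
(2025).

\bibitem{MSL} F.~A.~Mele, S.~Sen, and L.~Lami, Cost of entanglement simplified: a
single-letter formula (after all), arXiv:2611.41528.

\end{thebibliography}

\appendix

\section{Proof of the proposition on max-logarithmic negativity}\label{app:LN}

\paragraph{The regularized identity.}
Write $\kappa(\cN)=2^{LN_{\max}(\cN)}$. Taking traces in Eq.~\eqref{eq:LN} shows
that $\kappa\ge1$. We claim that
\begin{equation}\label{eq:sandwich}
  \kappa(\cN)\le\gamma_{\PPT}(\cN)\le2\kappa(\cN)+1 .
\end{equation}

For the left inequality, take a QPD~\eqref{eq:qpd} over PPT channels with Choi
operators $J_\pm$, and put $P=\frac{\gamma+1}{2}J_++\frac{\gamma-1}{2}J_-\ge0$.
Then $P^\Gamma\pm J^\Gamma=(\gamma\pm1)J_\pm^\Gamma\ge0$ and $P_{AB}=\gamma I$.

For the right inequality, let $P$ be feasible with value $t$, and note that
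$P^\Gamma\ge0$. Put $\tilde P=P+(tI-P_{AB})\ox I_{A'B'}/\dim(A'B')$. The added term
is positive and has positive partial transpose. Hence $\tilde P/t$ and
$(\tilde P+J)/(t+1)$ are Choi operators of PPT channels, and
$J=(\tilde P+J)-\tilde P$ is a QPD of weight $2t+1$.

Applying Eq.~\eqref{eq:sandwich} to $\cN^{\ox n}$ gives the equality in
Eq.~\eqref{eq:LNreg}. If $P_1,P_2$ are feasible for $J_1,J_2$, then $P_1\ox P_2$ is
feasible for $J_1\ox J_2$, because
\[
  2(P_1\ox P_2\pm J_1\ox J_2)=(P_1+J_1)\ox(P_2\pm J_2)+(P_1-J_1)\ox(P_2\mp J_2).
\]
So $LN_{\max}$ is subadditive, and the limit in Eq.~\eqref{eq:LNreg} is an infimum
over $n$. This proves the inequality and the condition for equality.

\paragraph{The example.}
We use a ``punch card'' state of Lami, Mele, and Regula~\cite{LMR}. The repeated
use of absolute values and partial transposes below also comes from their work. Let
\[
  \pi=\frac17\Big(\sum_{i,j=1}^3\ketbra{ii}{jj}
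  +\sum_{i=1}^2\big(\proj{i3}+\proj{3i}\big)\Big),
  \qquad \ket{ij^\pm}=\frac{\ket{ij}\pm\ket{ji}}{\sqrt2}.
\]
The operator $7\pi^\Gamma$ has eigenvalue $1$ on each $\ket{ii}$, $\pm1$ on
$\ket{12^\pm}$, $2$ on $\ket{13^+}$ and $\ket{23^+}$, and $0$ on $\ket{13^-}$ and
$\ket{23^-}$. For a trivial input, the objective in Eq.~\eqref{eq:LN} is $\tr P$.

For the lower bound, let $\ket v=\ket{11}+\ket{22}-\ket{33}$. Then
\[
  I-\proj v^\Gamma=2\big(\proj{12^-}+\proj{13^+}+\proj{23^+}\big).
\]
A feasible $P$ satisfies $P\ge0$ and $P^\Gamma\ge\pm\pi^\Gamma$, so
\[
  \tr P\ge\tr P-\bra vP\ket v=\tr\big[P^\Gamma(I-\proj v^\Gamma)\big]
  \ge\frac{2(1+2+2)}{7}=\frac{10}{7}.
\]

For the upper bound, put
\[
  S=|7\pi^\Gamma|=I+\sum_{i=1}^2\big(\ketbra{i3}{3i}+\ketbra{3i}{i3}\big),
  \qquad T=|S^\Gamma| .
\]
The operator $S^\Gamma$ is the identity on the six vectors $\ket{ij}$ with
$i\ne j$. On the span of the vectors $\ket{ii}$ it is the matrix
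\[
  G=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix},
\]
with eigenvalues $1$ and $1\pm\sqrt2$. Thus $\tr S=9$ and $\tr T=7+2\sqrt2$. The
negative eigenvalue has eigenvector $w=(1,1,-\sqrt2)^{\mathsf T}$, so
$|G|=G+\frac{\sqrt2-1}{2}ww^{\mathsf T}$. The off-diagonal entries of $|G|$ are
$\frac{\sqrt2-1}{2}$ and $\frac1{\sqrt2}$, both in $[0,1]$. Now $T^\Gamma$ is the
direct sum of the positive numbers $|G|_{ii}$ and the blocks
$\left(\begin{smallmatrix}1&|G|_{ij}\\|G|_{ij}&1\end{smallmatrix}\right)$ for
$i<j$. Hence $T^\Gamma\ge0$.

Absolute values commute with tensor powers. Therefore
\[
  P_n=7^{-n}\big[(S^\Gamma)^{\ox n}+T^{\ox n}\big]
\]
satisfies $P_n\ge0$ and
$P_n^\Gamma\ge7^{-n}S^{\ox n}=|(\pi^{\ox n})^\Gamma|$. It is feasible for
$\pi^{\ox n}$ and has trace $7^{-n}[9^n+(7+2\sqrt2)^n]$. Equation~\eqref{eq:LNreg}
gives $\gamma^\infty_{\PPT}(\pi)\le(7+2\sqrt2)/7$. \qed

\section{Proof of the proposition on non-entangling simulators}\label{app:NE}

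Fix $n$, and let $A,B,C,D$ now denote the $n$-copy systems. Put $m=8^n$ and
$\ket\Psi=\ket\psi^{\ox n}$. Separable states can be prepared by LOCC, so
Eq.~\eqref{eq:VT} gives $\gamma_{\LOCC}(\cN^{\ox n})\le2(1+\sqrt3/2)^n-1$. This
proves the first claim.

For the second, suppose that $\Lambda$ is a non-entangling simulator of
$\cN^{\ox n}$ of rank $k<2^n$. We have $k\ge2$, since $\cN^{\ox n}$ creates
entanglement.

\paragraph{Symmetrization.}
Apply independent Haar-random unitaries $U_A$, $V_B$, and
$W_{\bar A}\ox\overline W_{\bar B}$ before $\Lambda$, and undo $U_A$ and $V_B$
afterwards. The averaged channel is still a non-entangling simulator of
$\cN^{\ox n}$. The average over $W$ gives it the form
\[
  \Lambda(X\ox Y)=\tr[\Phi_kY]\;X\ox\proj\Psi+\tr[(I-\Phi_k)Y]\;\cM(X)
\]
for some channel $\cM$.

The channel $\cM_0=\tr_{CD}\circ\,\cM$ commutes with conjugation by every
$U_A\ox V_B$. The commutant of $\{\overline U\ox U\}$ is spanned by $\Phi_m$ and
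$I-\Phi_m$. So the Choi operator of $\cM_0$ is a nonnegative combination of the
four tensor products of these projectors. Equivalently, $\cM_0$ is a convex
combination of $\id\ox\id$, $\id\ox\cD$, $\cD\ox\id$, and $\cD\ox\cD$, where
\[
  \cD(X)=\frac{m\tr[X]\,I-X}{m^2-1}.
\]

\paragraph{Entanglement swapping.}
Let $R$ project onto the first $k$ basis vectors of $\mathbb C^m$, and let
$\ket\varphi=k^{-1/2}\sum_{i\le k}\ket{ii}_{AB}$. Feed $\Lambda$ the state
\[
  \frac1k\Big(\sum_{i\le k}\ket{ii}_{A\bar A}\Big)\ox
  \Big(\sum_{j\le k}\ket{jj}_{B\bar B}\Big),
\]
which is a product across Alice and Bob. The output is $k^{-2}$ times
\[
  \proj\varphi\ox\proj\Psi+\cM\big(R\ox R-\proj\varphi\big),
\]
so this operator is separable across $AC:BD$. Contracting a product vector with
$\bra\varphi$ on $AB$ leaves a vector of Schmidt rank at most $k$ on $CD$. Hence
\[
  \omega=\proj\Psi+\tau,\qquad
  \tau=\bra\varphi\cM\big(R\ox R-\proj\varphi\big)\ket\varphi\ge0,
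\]
is a sum of terms $\proj u$ in which each $u$ has Schmidt rank at most $k$.

\paragraph{The contradiction.}
We have $\tr\tau=\bra\varphi\cM_0(R\ox R-\proj\varphi)\ket\varphi$. The component
$\id\ox\id$ of $\cM_0$ contributes zero. Each of the other three is a positive map
that sends $R\ox R$ to an operator of norm at most $k/(m-1)$, because
$0\le\cD(R)\le\frac{k}{m-1}I\le I$. Thus
\[
  \tr\tau\le\frac{k}{m-1}\le\frac{2^n-1}{8^n-1}<4^{-n}.
\]

Let $\Psi_C$ be the marginal of $\ket\Psi$. It has $2^n$ eigenvalues, the smallest
of which is $4^{-n}$. A vector $u$ of Schmidt rank at most $k<2^n$ is fixed by
some projector $\Pi\ne I$ on $C$, so
\[
  |\langle\Psi|u\rangle|^2\le\tr[\Pi\Psi_C]\,\|u\|^2\le(1-4^{-n})\|u\|^2 .
\]
Summing over the terms of $\omega$ gives
\[
  1\le\bra\Psi\omega\ket\Psi\le(1-4^{-n})\tr\omega<(1-4^{-n})(1+4^{-n})<1,
\]
a contradiction. \qed

\end{document}
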